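# Optimal Spectrum-Adaptive Generalization Bounds for Deep Transformers with Smooth Activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much do the singular values of a trained Transformer reveal about its generalization gap? We answer this question, up to logarithmic factors at every fixed depth, for Transformers with multi-head attention, residual connections, normalization, and a smooth activation such as GELU. The six weight matrices of a block form three pairs: query and key, value and output, and the two feedforward matrices. Let $\mathsf S$ be one plus the sum of $\sum_i\sigma_i(A)^2\sigma_i(B)^2$ over all pairs $(A,B)$ in the network. Under spectral norm control, we prove a post hoc bound $\tilde O(\sqrt{\mathsf S/n})$ with no further dependence on the hidden dimension $N$ or the number of heads. A matching minimax lower bound holds for every choice of singular-value profiles whose value paths are nondegenerate. In particular, the critical Schatten index for dimension-free generalization is $4$. With no spectral decay at all, the sample complexity is $\tilde\Theta(N)$, whereas earlier Transformer bounds give order $N^2$.

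## 1 Introduction

Transformers generalize from far fewer examples than their size would suggest. Complexity-based bounds try to explain this through quantities that can be read off the trained weights. The bounds of Edelman et al. (2022) and Trauger and Tewari (2024) use mixed $(2,1)$- and $(1,1)$-norms, which typically grow quickly with the hidden dimension $N$.

Sakai and Imaizumi (2026) proposed using singular values instead. Their bounds involve a Schatten index $p\in[0,2]$ for each matrix, chosen after training. Three issues remain. First, the bounds carry a factor of at least $\sqrt N$, even for rank-one weights. Second, trained feedforward matrices have slowly decaying spectra. On every BERT checkpoint those authors examine, the best index is $p=0$, which for a full-rank matrix amounts to counting its parameters. Third, their model omits multiple heads, residual connections, and LayerNorm, whose treatment they leave open.

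Behind these issues lies a more basic question: *what is the best generalization bound that can be written in terms of the singular values?* For smooth activations, we show that the answer is governed by the **paired spectrum**
$$
\mathsf P(A,B)=\sum_i\sigma_i(A)^2\,\sigma_i(B)^2 .
$$
A block contributes one such term for each of its three pairs of matrices. At fixed depth, the square root of the total, divided by $\sqrt n$, is both an upper bound and a minimax lower bound, up to logarithms.

The paired spectrum can be much smaller than the quantities used so far. For two orthogonal matrices it equals $N$, while the parameter count, the squared $(2,1)$-norm, and $\|A\|_F^2\|B\|_F^2$ are all of order $N^2$. Table 1 compares the bounds in the simplified architecture of the earlier papers, which our upper bound also covers.

**Table 1.** The factor $B$ in bounds $\tilde O(B/\sqrt n)$ for the plain block (2). The depth and the smooth activation are fixed, all spectral norms are $O(1)$, and $C_F,r\ge1$. The earlier bounds also allow nonsmooth activations.

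| | $\Vert W\Vert_F\le C_F$ | all ranks $\le r$ | attention ranks $\le r$, any feedforward rank | spectral norms only |
|---|---|---|---|---|
| **Theorem 3.1** | $C_F$ | $\sqrt r$ | $\sqrt r$ | $\sqrt N$ |
| Sakai and Imaizumi (2026) | $\sqrt{C_F}\,N^{3/4}$ | $\sqrt{rN}$ | $N$ | $N$ |
| Edelman et al. (2022) | $C_F\sqrt N$ | $\sqrt{rN}$ | $N$ | $N$ |
| Trauger and Tewari (2024) | $C_FN$ | $\sqrt r\,N$ | $N^{3/2}$ | $N^{3/2}$ |

The earlier proofs cover the hidden states in the Euclidean norm. Any such cover has entropy of order at least $N$, since a single hidden state can point in any direction. We describe the hidden states only *up to an unknown linear map of bounded spectral norm*. Multiplication by a weight matrix then has no entropy cost, and only the nonlinear operations need to be encoded.

Our contributions are the following.

- We prove a post hoc bound in terms of paired spectra for deep Transformers with multiple heads, residual connections, and normalization (Theorem 3.1).
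- We prove a matching lower bound, profile by profile, that applies to every learning algorithm (Theorem 3.2).
- We show that exponential dependence on depth and linear dependence on the curvature of the activation are both necessary in such a bound (Proposition 3.3).
- We obtain the rates under spectral norm constraints alone, under every Schatten constraint, and under power-law decay (Section 5).

Appendix A discusses further related work and the origins of the techniques.

## 2 Preliminaries

### 2.1 Notation

Hidden states are row vectors, and $Z_i$ is the $i$-th row of $Z$. We write $\sigma_1(W)\ge\sigma_2(W)\ge\cdots$ for the singular values, padded with zeros. The spectral, Frobenius, and Schatten norms are $\|W\|_2$, $\|W\|_F$, and $\|W\|_{\mathrm s,p}$, and $\|W\|_{2\to\infty}$ is the largest Euclidean norm of a row.

Throughout, $\Lambda\ge2$ and $\beta\ge1$ are fixed. The relation $a\lesssim b$ hides a universal constant. The relation $a\lesssim_\Lambda b$ means $a\le\Lambda^cb$ for a universal constant $c$.

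### 2.2 Transformers

An input is a matrix $X\in\mathbb R^{T\times N}$ with $\|X\|_{2\to\infty}\le1$.

**Attention.** Let $W^Q,W^K,W^V,W^O\in\mathbb R^{N\times N}$, and divide $[N]$ into $H$ consecutive nonempty groups, one per head. Let $W^Q_h,W^K_h,W^V_h$ be the corresponding column blocks and $W^O_h$ the corresponding row block. Define
$$
\mathrm{Att}(Z)=\sum_{h=1}^H\mathrm{SoftMax}\big(\mathcal M+ZW_h^Q(ZW_h^K)^\top\big)\,ZW_h^VW_h^O .
$$
The softmax acts on rows. The fixed mask $\mathcal M\in[-\infty,\infty)^{T\times T}$ has a finite entry in each row. Any scaling of the logits is absorbed into $W^Q$.

**Normalization.** Each row is normalized by $\mathrm{LN}(z)=\nu(\|z\Pi\|^2)\,z\Pi$, where $\Pi$ is either $I$ or the centering projection $I-\mathbf 1\mathbf 1^\top/N$. The function $\nu:[0,\infty)\to[0,\Lambda]$ is $\Lambda$-Lipschitz and satisfies $t\nu(t)^2\le1$. Taking $\Pi=I$ and $\nu(t)=\min\{1,t^{-1/2}\}$ gives the projection onto the unit ball. Taking $\nu(t)=(\kappa+t)^{-1/2}$ with $\kappa\ge\Lambda^{-2/3}$ gives RMSNorm and LayerNorm, scaled to unit radius and without gains.

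**Blocks.** Let $W^{\rm in}\in\mathbb R^{N\times N'}$ and $W^{\rm out}\in\mathbb R^{N'\times N}$, where $N'\ge N$ is arbitrary. The *residual block* maps $Z$ to
$$
\mathrm{LN}\big(Y+\phi(YW^{\rm in})W^{\rm out}\big),\qquad Y=\mathrm{LN}\big(Z+\mathrm{Att}(Z)\big).\tag{1}
$$
The *plain block*, studied by Sakai and Imaizumi (2026), uses the projection onto the unit ball and maps $Z$ to
$$
\mathrm{LN}\big(\phi(Y)W^M\big),\qquad Y=\mathrm{LN}\big(\mathrm{SoftMax}(ZW^{QK}Z^\top)ZW^V\big).\tag{2}
$$

**Scalar output.** A Transformer composes $L$ blocks of one type and returns the inner product of a fixed row (the CLS token) with a vector $w$. Let $\mathcal F$ be the class of these functions $f_{W,w}$ in which every weight matrix has spectral norm at most $\Lambda$ and $\|w\|\le\Lambda$.

### 2.3 Generalization gap

The loss takes values in $[0,1]$ and is $1$-Lipschitz in the prediction. For an i.i.d. sample of size $n\ge3$ from a distribution $\mathcal D$, let $\mathcal R$ and $\hat{\mathcal R}_n$ be the population and empirical risks, and set $\mathrm{GAP}(f)=|\mathcal R(f)-\hat{\mathcal R}_n(f)|$.

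For lower bounds we use the loss $\min\{1,|a-y|/2\}$ and the quantities
$$
\mathcal G_n(\mathcal H)=\sup_{\mathcal D}\mathbb E\sup_{f\in\mathcal H}\mathrm{GAP}(f),\qquad
\mathcal E_n(\mathcal H)=\inf_{\hat f}\sup_{\mathcal D}\mathbb E\Big[\mathcal R(\hat f)-\inf_{f\in\mathcal H}\mathcal R(f)\Big].
$$
Here $\hat f$ ranges over all learning algorithms, including those that return functions outside $\mathcal H$. Empirical risk minimization shows that $\mathcal E_n\le2\mathcal G_n$.

## 3 Optimal spectrum-adaptive generalization bounds for Transformers

**Assumption 3.1.** The activation $\phi:\mathbb R\to\mathbb R$ acts entrywise and satisfies $\phi(0)=0$ and $|\phi'|\le\Lambda$. Its derivative is $\beta$-Lipschitz.

GELU, SiLU, and tanh satisfy this assumption with $\beta=1$. For residual blocks, define
$$
\mathsf S(W)=1+\sum_{\ell=1}^L\Big[\mathsf P(W^{Q,(\ell)},W^{K,(\ell)})+\mathsf P(W^{V,(\ell)},W^{O,(\ell)})+\beta^2\,\mathsf P(W^{{\rm in},(\ell)},W^{{\rm out},(\ell)})\Big].\tag{3}
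$$
For plain blocks, define
$$
\mathsf S(W)=1+\sum_{\ell=1}^L\Big[\|W^{QK,(\ell)}\|_F^2+\|W^{V,(\ell)}\|_{\mathrm s,4}^4+\beta^2\,\mathsf P(W^{V,(\ell)},W^{M,(\ell)})\Big].\tag{4}
$$

**Theorem 3.1 (Post hoc upper bound).** *Let Assumption 3.1 hold, and consider either type of block. For every $\mathcal D$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every $f_{W,w}\in\mathcal F$ satisfies*
$$
\mathrm{GAP}(f_{W,w})\lesssim C^L\log^{7/2}(\beta nT)\sqrt{\frac{\mathsf S(W)}n}+\sqrt{\frac{\log(2/\delta)}n},
$$
*where $C=\Lambda^c$ for a universal constant $c$.*

The quantity $\mathsf S(W)$ is evaluated after training. The numbers $N$, $N'$, and $H$ do not appear, even logarithmically.

To state the converse, let a *profile* $s$ assign a sequence $\Lambda\ge s_1\ge\dots\ge s_N\ge0$ to each of the $6L$ matrices of a residual Transformer. Let $\mathcal F(s)\subset\mathcal F$ consist of the Transformers whose singular values are termwise bounded by these sequences. Define $\mathsf S(s)$ by substituting the sequences into (3).

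**Theorem 3.2 (Optimality for each profile).** *Consider residual blocks with $\mathcal M=0$, $T\ge2$, $N\ge6$, and $n\ge2N$. Let Assumption 3.1 hold with $\phi'(0)\ne0$, and let $\nu(t)=t^{-1/2}$ for $t\ge1$. If a profile satisfies*
$$
s_H^{V,(\ell)},\ s_H^{O,(\ell)}\ge1/\Lambda\qquad(\ell\in[L]),\tag{5}
$$
*then*
$$
c_*\sqrt{\frac{\mathsf S(s)}{Ln}}\ \le\ \mathcal E_n(\mathcal F(s))\ \le\ 2\mathcal G_n(\mathcal F(s))\ \lesssim\ C^L\log^{7/2}(\beta nT)\sqrt{\frac{\mathsf S(s)}n},
$$
*where $c_*>0$ depends only on $\Lambda$, $\beta$, and $\phi'(0)$. For an arbitrary profile, the lower bound holds with the query-key terms omitted in the layers that violate (5).*

Condition (5) gives the value path one direction of non-negligible gain per head. Some such condition is needed, because the queries and keys have no effect when $W^V=0$.

Theorem 3.2 leaves little room for other spectral measures. Consider any valid uniform bound that is nondecreasing in the singular values. At fixed depth, it cannot improve on Theorem 3.1 by more than logarithmic factors at *any* profile satisfying (5).

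The remaining polynomial and exponential factors are also needed.

**Proposition 3.3 (Depth and curvature).** *Take the architecture and sample size of Theorem 3.2.*

1. *If $N\ge4^L$, some profile has $\mathsf S(s)=1+L$ and $\mathcal E_n(\mathcal F(s))\gtrsim2^L/\sqrt n$.*
2. *Let $\phi(t)=\mathrm{GELU}(\beta t)/\beta$, let $r\ge1$ be an integer, and let $N\ge4\beta^2r$. Some profile has $\mathsf S(s)=1+\beta^2r$ and $\mathcal E_n(\mathcal F(s))\gtrsim\beta\sqrt{r/n}$.*

## 4 Proof outline

### 4.1 Hidden states up to a linear map

Stack the hidden states of all $m=nT$ sample tokens into a matrix $Z$. We approximate $Z$ by a product $\Phi U$. The matrix $\Phi$ has rows of norm at most one and comes from a finite list. The matrix $U$ is never encoded, and only its spectral norm is controlled. This suffices because the final output is $\Phi(Uw)$, a bounded linear predictor on known features.

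### 4.2 Encoding the nonlinear operations

**Attention.** The logits of head $h$ are linear in the known features $\Phi_i\otimes\Phi_j$. Encoding them costs about $\|W_h^Q(W_h^K)^\top\|_F^2$, and these costs sum to at most $\mathsf P(W^Q,W^K)$. For each query, the deviations of the heads from the attention pattern with zero logits are square-summable. This removes the dependence on $H$ (Lemma C.1).

**Feedforward maps.** The linear part of $\phi$ is absorbed into $U$. We expand the remainder over precisions $2^{-k}/\beta$. Suppose neuron $j$ has incoming norm $a_j$ and outgoing norm $b_j$. Its level-$k$ increment costs about $\beta^24^ka_j^2$ symbols. By smoothness, that increment is at most about $2^{-k}$ times the preactivation, so it suffices to keep it with probability proportional to $4^{-k}b_j^2$. Each level then costs about $\beta^2\sum_ja_j^2b_j^2$, which is controlled by the paired spectrum (Lemma C.2).

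The sampling enlarges the spectral norm of $U$ by only a constant. Consequently, neither $\beta$ nor the logarithms are raised to the power $L$.

**Normalization.** Encoding $\|z\|^2$ from scratch could cost $N$. We carry an estimate of it through the network and encode only its change, $2\langle z,\Delta\rangle+\|\Delta\|^2$, when a branch adds $\Delta$. The cost is governed by the paired spectrum of that branch (Lemma C.3).

### 4.3 Post hoc selection and lower bounds

Chaining gives a bound for each fixed budget on $\mathsf S$, and a union bound over dyadic budgets makes it post hoc. For the lower bound, we store one bit in each pair of singular directions. The $j$-th bit changes the length of the residual stream by an amount of order $\sigma_j(A)\sigma_j(B)$. Normalization transfers this change to a single coordinate, where one readout vector can see all the bits.

## 5 Examples

In this section $L$, $\Lambda$, and $\phi$ are fixed. Two-sided rates refer to both $\mathcal E_n$ and $\mathcal G_n$ in the setting of Theorem 3.2. Their lower bounds use only the value-output pairs, so (5) is not required. For the upper bounds, note that $\mathsf P(A,B)\le\|A\|_{\mathrm s,4}^2\|B\|_{\mathrm s,4}^2$.

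**Example 5.1 (Spectral norm constraints only).** Every paired spectrum is at most $\Lambda^4N$, and flat profiles attain order $N$. The rate is therefore $\tilde\Theta(\sqrt{N/n})$. Although the model has at least $N^2$ parameters, $\tilde O(N/\epsilon^2)$ examples suffice for gap $\epsilon$, with no low-rank assumption.

**Example 5.2 (Schatten constraints).** Require $\|W\|_{\mathrm s,p}^p\le r$ for every matrix, where $1\le r\le N$. The rate is
$$
\tilde\Theta\Big(\sqrt{r/n}\Big)\quad(0<p\le4),\qquad\qquad\tilde\Theta\Big(r^{2/p}N^{1/2-2/p}/\sqrt n\Big)\quad(p\ge4).
$$
The upper bounds follow from $\sigma^4\le\Lambda^4\sigma^p$ and from Hölder's inequality, respectively. For the lower bounds, use $\lfloor r\rfloor$ singular values equal to one, or $N$ singular values equal to $(r/N)^{1/p}$. Thus a Schatten constraint gives a dimension-free $n^{-1/2}$ rate, up to logarithms, exactly when $p\le4$.

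**Example 5.3 (Power-law spectra).** Let $s_i=i^{-\alpha}$ for every matrix. The rate is $\tilde\Theta(n^{-1/2})$ for $\alpha>1/4$ and $\tilde\Theta(N^{1/2-2\alpha}n^{-1/2})$ for $0\le\alpha<1/4$. When $1/4<\alpha\le1/2$, the bound is dimension-free even though every Schatten quantity with $p\le2$ diverges with $N$.

**Example 5.4 (Comparison for plain blocks).** Equation (4) gives $\sqrt{\mathsf S(W)-1}=O(\sum\|W\|_F)$, where the sum runs over the weight matrices. Recall that $\|W\|_F\le\|W\|_{2,1}\le\|W\|_{1,1}$.

Now fix $p\in[0,2]$ and put $x=\min\{N,\|W\|_{\mathrm s,p}^p\}$, using the rank when $p=0$. Then $\|W\|_F^2\le\Lambda^2x$. Apart from depth factors, the term for $W$ in Theorem 3.1 of Sakai and Imaizumi (2026) is
$$
(\|W\|_{\mathrm s,p}^p)^{\frac1{p+2}}N^{\frac{p+1}{p+2}}\ \ge\ N(x/N)^{\frac1{p+2}}\ \ge\ \sqrt{Nx}\ \ge\ \sqrt N\,\|W\|_F/\Lambda .
$$
Up to logarithms, our weight-dependent term is therefore smaller by a factor of order at least $\sqrt N$, for all weights and all choices of their indices. Moreover, if $W^{QK}$ and $W^V$ have rank at most $r$ in each layer, then $\mathsf S(W)=O(r)$ for arbitrary feedforward spectra.

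## 6 Conclusion

For Transformers of fixed depth with smooth activations, paired spectra determine the worst-case generalization gap and the minimax risk up to logarithms. Low rank is not needed to improve on parameter counting, and fairly slow spectral decay already removes the dimension.

The results have limits. Exponential dependence on depth is unavoidable, but we have not identified its base, and the bound is not intended as a numerical certificate. For very deep models, rank-based bounds can be smaller. We follow the unit-radius convention of the earlier Transformer bounds. Converting a model with token radius $\rho$ to this convention multiplies $\beta$ by $\rho$ and the query-key products by $\rho^2$, which matters when $\rho$ grows with $N$. Finally, we have not treated biases, trainable normalization gains, or rotary embeddings.

## References

- Assouad, P. (1983). Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris* 296.
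- Bartlett, P., Foster, D., and Telgarsky, M. (2017). Spectrally-normalized margin bounds for neural networks. *NeurIPS*.
- Bartlett, P. and Mendelson, S. (2002). Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR* 3.
- Daniely, A. and Granot, E. (2019). Generalization bounds for neural networks via approximate description length. arXiv:1910.05697.
- Daniely, A. and Granot, E. (2024). On the sample complexity of two-layer networks: Lipschitz vs. element-wise Lipschitz activation. *ALT*. arXiv:2211.09634.
- Drineas, P., Kannan, R., and Mahoney, M. (2006). Fast Monte Carlo algorithms for matrices I. *SIAM J. Comput.* 36.
- Dudley, R. (1967). The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.* 1.
- Edelman, B., Goel, S., Kakade, S., and Zhang, C. (2022). Inductive biases and variable creation in self-attention mechanisms. *ICML*.
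- Giles, M. (2008). Multilevel Monte Carlo path simulation. *Oper. Res.* 56.
- Golowich, N., Rakhlin, A., and Shamir, O. (2018). Size-independent sample complexity of neural networks. *COLT*.
- Hsu, D., Ji, Z., Telgarsky, M., and Wang, L. (2021). Generalization bounds via distillation. arXiv:2104.05641.
- Ledent, A., Alves, R., and Lei, Y. (2025). Generalization bounds for rank-sparse neural networks. *NeurIPS*.
- Li, Y., Hu, T., Lian, Z., Tian, W., Peng, Y., Zhang, H., and Li, Z. (2026). Sharper generalization bounds for Transformer. arXiv:2603.21541.
- Magen, R. and Shamir, O. (2023). Initialization-dependent sample complexity of linear predictors and neural networks. arXiv:2305.16475.
- Sakai, M. and Imaizumi, M. (2026). Spectrum-adaptive generalization bounds for trained deep Transformers. arXiv:2605.07297.
- Shamir, O. (2026). A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890.
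- Trauger, J. and Tewari, A. (2024). Sequence length independent norm-based generalization bounds for Transformers. *AISTATS*.
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- Vardi, G., Shamir, O., and Srebro, N. (2022). The sample complexity of one-hidden-layer neural networks. arXiv:2202.06233.
- Yang, C., Srebro, N., and Li, Z. (2026). Tight sample complexity of Transformers. arXiv:2606.09731.
- Zhang, T. (2002). Covering number bounds of certain regularized linear function classes. *JMLR* 2.

## A Additional related work

### A.1 Generalization bounds for Transformers

Our question and the post hoc formulation come from Sakai and Imaizumi (2026), who build on the Schatten bounds of Ledent et al. (2025). Li et al. (2026) derive excess risk bounds from norm-based and rank-based covers. Yang et al. (2026) study the VC dimension of Transformers, which scales with the number of parameters. This is compatible with Example 5.1, where the weights are bounded and the loss is Lipschitz.

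### A.2 Norm-based bounds for feedforward networks

Bartlett et al. (2017) combine spectral and $(2,1)$-norms, and Golowich et al. (2018) use products of Frobenius norms. For Lipschitz activations and unit spectral norms, Shamir (2026) obtains the width-free sample complexity $\tilde O(\epsilon^{-4}\sum_j\|W_j\|_F^2\|W_{j+1}\|_F^2)$. That bound also pairs adjacent matrices, through a product of sums of squared singular values. The paired spectrum keeps only the diagonal terms of this product.

Smoothness is known to help in feedforward networks. Daniely and Granot (2019) obtain sample complexity linear in the squared Frobenius norm and in the width, for analytic activations and inputs in a cube. Vardi et al. (2022) show that spectral norms suffice for one hidden layer with a suitable analytic activation, and for deep networks with power activations. Magen and Shamir (2023) treat smooth one-hidden-layer networks near a reference matrix. These works do not address attention or normalization. By Example 5.1, spectral norms alone do not give dimension-free bounds for Transformers.

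### A.3 Origins of the techniques

Encoding a linear predictor by perceptron updates follows Zhang (2002). Daniely and Granot (2024) sample successively finer descriptions of a neuron with decreasing probabilities, an idea related to multilevel Monte Carlo (Giles, 2008). Sampling neurons according to their outgoing weights comes from approximate matrix multiplication (Drineas et al., 2006). It is used for generalization by Hsu et al. (2021) and by Shamir (2026), who also discards the identities of the sampled neurons. We combine these tools with the representation of Section 4.1. The second construction in Proposition 3.3 adapts the mechanism of the ReLU lower bound of Vardi et al. (2022).

## B Mathematical preliminaries

**Lemma B.1.** *Split the columns of $A$ and the rows of $B$ into matching blocks $A_h,B_h$. Then*
$$
\|AB\|_F^2\le\mathsf P(A,B),\qquad\sum_h\|A_hB_h\|_F^2\le\mathsf P(A,B),\qquad\mathsf P(UA,B)\le\|U\|_2^2\,\mathsf P(A,B).
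$$

*Proof.* The first claim is von Neumann's trace inequality for $\operatorname{tr}(A^\top A\,BB^\top)$. Multiplying the blocks $A_h$ by independent random signs preserves the singular values of $A$, so averaging the first claim gives the second. The third follows from $\sigma_i(UA)\le\|U\|_2\sigma_i(A)$. ∎

**Lemma B.2 (Encoding a linear predictor).** *Let $F$ have $M$ rows of norm at most one, and let $\tau>0$. For every vector $a$, there is a word of length at most $\|a\|^2/\tau^2$ over an alphabet of size $2M$ with the following property. Together with $F$ and $\tau$, the word determines a vector $\bar z$ such that, for $z=Fa$ and every $i$,*
$$
\bar z_i\text{ lies between }0\text{ and }z_i,\qquad|z_i-\bar z_i|\le2\tau .
$$
*The empty word gives $\bar z=0$.*

*Proof.* Start with $\tilde a=0$. While some $i$ satisfies $|F_i(a-\tilde a)|>\tau$, record $i$ and the sign $\varsigma$ of this residual, and add $\tau\varsigma F_i^\top$ to $\tilde a$. Each step reduces $\|a-\tilde a\|^2$ by more than $2\tau^2-\tau^2$, which bounds the number of steps. At termination, the interval $[F_i\tilde a-\tau,F_i\tilde a+\tau]$ contains $z_i$. Let $\bar z_i$ be its point nearest to zero. ∎

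We call this *encoding $z$ at precision $\tau$*. We also use two standard facts.

**Fact B.3 (Tropp, 2012, Theorem 1.6).** *Let $X_j$ be independent centered $d_1\times d_2$ random matrices with $\|X_j\|_2\le b$. Suppose that $\sum_j\mathbb EX_jX_j^\top$ and $\sum_j\mathbb EX_j^\top X_j$ have spectral norm at most $v$. Then*
$$
\Pr\Big(\Big\|\sum_jX_j\Big\|_2\ge t\Big)\le(d_1+d_2)\exp\Big(-\frac{t^2/2}{v+bt/3}\Big).
$$

**Fact B.4 (Dudley, 1967; Bartlett and Mendelson, 2002).** *Let the functions in $\mathcal H$ be bounded by $\Lambda$. Suppose that, on every sample of size $n$, their value vectors can be covered by $\mathcal N(\epsilon)$ balls of radius $\epsilon$ in $\ell_\infty^n$. Then, with probability at least $1-\delta$,*
$$
\sup_{f\in\mathcal H}\mathrm{GAP}(f)\lesssim\frac1{\sqrt n}\int_{n^{-1/2}}^{\Lambda}\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon+\sqrt{\frac{\log(2/\delta)}n}.
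$$

The next lemma is a weighted form of the argument of Assouad (1983).

**Lemma B.5.** *Let $X^1,\dots,X^M$ be distinct inputs, and let $\mathcal H$ contain functions $f_\omega$ for $\omega\in\{0,1\}^M$. Suppose that $f_\omega(X^j)\in[-1,1]$ depends on $\omega$ only through $\omega_j$, and that its two values differ by $2\gamma_j$. If $n\ge2M$, then $\mathcal E_n(\mathcal H)\ge\|\gamma\|/(32\sqrt n)$.*

*Proof.* Discard indices with $\gamma_j=0$, and write $f_\omega(X^j)=y_j+\varsigma_j\gamma_j$ with $\varsigma_j=\pm1$. Give $X^j$ probability $\mu_j=\gamma_j^2/\|\gamma\|^2$. The set $\mathcal J=\{j:n\mu_j\ge1\}$ has mass at least $1-M/n\ge1/2$.

Put $b_j=1/(4\sqrt{n\mu_j})$ on $\mathcal J$ and $b_j=0$ elsewhere. Given $X^j$, let the label be $y_j\pm\varsigma_j\gamma_j$ with probabilities $(1\pm b_j)/2$. Clipping a prediction to the interval between these labels cannot increase the loss. We may therefore write the learner's prediction as $y_j+u_j\gamma_j$ with $|u_j|\le1$. Its conditional excess risk over $f_\omega$ is $\gamma_jb_j(1-\varsigma_ju_j)/2$.

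Two sample distributions that differ only in $\varsigma_j$ have Kullback–Leibler divergence at most $4n\mu_jb_j^2\le1/4$. By Pinsker's inequality, their total variation distance is at most $1/2$. Hence $\mathbb E[\varsigma_ju_j]\le1/2$ when the signs are uniformly random. The average excess risk is at least
$$
\sum_{j\in\mathcal J}\frac{\mu_j\gamma_jb_j}4=\frac{\|\gamma\|}{16\sqrt n}\sum_{j\in\mathcal J}\mu_j\ge\frac{\|\gamma\|}{32\sqrt n}.\qquad∎
$$

## C Metric entropy bounds

Fix a sample and put $m=nT$. Hidden states are stacked into matrices with $m$ rows, and attention acts separately on each sequence.

A *frame* is a matrix with $m$ rows of norm at most one and any finite number of columns. Let $\Phi$ be a frame and $r\in\mathbb R^m$. The pair $(\Phi,r)$ is an *$(R,\eta)$-sketch* of $Z$ if some matrix $U$, called a *witness*, satisfies
$$
\|U\|_2\le R,\qquad\|Z-\Phi U\|_{2\to\infty}\le\eta,\qquad\max_i\big|r_i-\|Z_i\|^2\big|\le\eta .
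$$

Throughout this section, $R,s\ge1$ and $\eta\in(0,1]$ are fixed numbers. Each finite set constructed below depends on these numbers and on the objects fixed in the first sentence of its lemma. It does not depend on the weights or the witnesses.

### C.1 Multi-head attention

**Lemma C.1.** *Fix a frame $\Phi$. There is a set of frames, of log-cardinality $\lesssim R^4s\log(2m)/\eta^2$, with the following property.*

*Suppose that $\|Z\|_{2\to\infty}\le1$, $\|Z-\Phi U\|_{2\to\infty}\le\eta$, and $\|U\|_2\le R$. Let the attention weights have spectral norms at most $\Lambda$, with $\mathsf P(W^Q,W^K)\le s$. Then $\|\mathrm{Att}(Z)\|_{2\to\infty}\lesssim_\Lambda1$, and some $\Psi$ in the set and some matrix $E$ satisfy*
$$
\|\mathrm{Att}(Z)-\Psi E\|_{2\to\infty}\lesssim_\Lambda\eta,\qquad\|E\|_2\lesssim_\Lambda R,\qquad\|E\|_F^2\lesssim_\Lambda R^2\,\mathsf P(W^V,W^O).
$$
*If $H=1$ and $W^O=I$, then $E=E_0W^V$ with $\|E_0\|_2\lesssim_\Lambda R$.*

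*Proof.* **Step 1: stability uniformly in the number of heads.** Put $\Gamma=4\Lambda^2$. For a fixed query, call a family of logit rows $(g^h)_{h\le H}$ *admissible* if $\sum_h\|g^h\|_\infty^2\le\Gamma^2$. This is a convex condition. Let $\pi^h$ be the corresponding masked softmax rows, and let $\pi^0$ be the masked softmax row for zero logits.

When a logit row moves in direction $d$, its softmax $\pi$ satisfies
$$
|\dot\pi_t|=\pi_t\,|d_t-\langle\pi,d\rangle|\le2\|d\|_\infty\,\pi_t .\tag{6}
$$
Integrating from zero logits, every admissible family satisfies
$$
\sum_h\|\pi^h-\pi^0\|_1^2\le4\Gamma^2 .\tag{7}
$$
Let $v_t^h$ be vectors with $\sum_h\|v_t^h\|^2\le b^2$ for each token $t$. Write $\pi^h=\pi^0+(\pi^h-\pi^0)$. Applying Jensen's inequality to the first part and (7) to the second gives
$$
\Big[\sum_h\Big(\sum_t\pi_t^h\|v_t^h\|\Big)^2\Big]^{1/2}\le(1+2\Gamma)\,b .\tag{8}
$$

The attention output is the concatenation of the vectors $\sum_t\pi_t^hZ_tW_h^V$, multiplied by $W^O$. Thus (8) and (6) have two consequences.

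- For fixed admissible logits, the output is linear in $Z$ and has norm at most $\Lambda^2(1+2\Gamma)\|Z\|_{2\to\infty}$.
- Let $\|Z\|_{2\to\infty}\le1$. Moving between admissible logits whose entries differ by at most $\rho$ changes the output by at most $2\rho\Lambda^2(1+2\Gamma)$.

**Step 2: encoding the logits.** The rows of $\hat Z=\Phi U$ have norm at most $2$. Its logits for query $i$ and head $h$ are bounded by $2\Lambda\|\hat Z_iW_h^Q\|$, so they are admissible. The logits of $Z$ are admissible for the same reason, and the two families differ entrywise by at most $3\Lambda^2\eta$.

The logit of $\hat Z$ at the pair $(i,j)$ equals
$$
\big\langle\Phi_i^\top\Phi_j,\ UW_h^Q(W_h^K)^\top U^\top\big\rangle_F .
$$
For each head, encode these numbers at precision $\eta$, using the at most $m^2$ features $\Phi_i^\top\Phi_j$. By Lemmas B.1 and B.2, the words have total length at most $R^4s/\eta^2$. Encoding does not increase absolute values, so the encoded logits are admissible.

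Let $\bar P^h$ be the resulting block-diagonal attention matrices, and let $P^0$ be the one for zero logits. By Step 1,
$$
\Big\|\mathrm{Att}(Z)-\sum_h\bar P^h\Phi UW_h^VW_h^O\Big\|_{2\to\infty}\lesssim_\Lambda\eta .
$$

**Step 3: the new frame.** Let $\mathcal A$ be the set of heads with nonempty words. All other heads have $\bar P^h=P^0$. The last sum therefore equals $\Psi E$, where
$$
\Psi=\Big[\tfrac12P^0\Phi,\ \Big(\tfrac1{4\Gamma}(\bar P^h-P^0)\Phi\Big)_{h\in\mathcal A}\Big],
$$
and $E$ stacks the blocks $2UW^VW^O$ and $4\Gamma\,UW_h^VW_h^O$ for $h\in\mathcal A$. By (7), $\Psi$ is a frame. It is determined by the sequence of nonempty words, without the indices of their heads. Writing these words with separators gives the cardinality bound.

For every column vector $y$,
$$
\sum_h\|UW_h^VW_h^Oy\|^2\le R^2\Lambda^2\|W^Oy\|^2\le R^2\Lambda^4\|y\|^2 .
$$
This bounds $\|E\|_2$, and Lemma B.1 bounds $\|E\|_F$. The final assertion is immediate from the form of $E$. ∎

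### C.2 Feedforward maps

**Lemma C.2.** *Fix a frame $\Phi$, and put $\lambda=\log(4\beta mRs/\eta)$. There is a set of frames, of log-cardinality $\lesssim R^2s\lambda^5/\eta^2$, with the following property.*

*If $\|A\|_2\le R$, $\|B\|_2\le1$, and $\beta^2\mathsf P(A,B)\le s$, then some $\Psi$ in the set and some matrix $E$ satisfy*
$$
\|\phi(\Phi A)B-\Psi E\|_{2\to\infty}\lesssim\Lambda\eta,\qquad\|E\|_2\lesssim\Lambda R,\qquad\|E\|_F^2\lesssim\Lambda^2R^2s\lambda^3 .
$$

*Proof.* Put $z=\Phi A$, whose rows have norm at most $R$. Let $a_j$ be the norm of column $j$ of $A$, and let $b_j=\|B_j\|$. Lemma B.1 gives
$$
\beta^2\sum_ja_j^2b_j^2\le s,\qquad\|AB\|_F^2\le s .\tag{9}
$$
Set $\psi(t)=\phi(t)-\phi'(0)t$. Then $|\psi'(t)|\le\min\{2\Lambda,\beta|t|\}$, and
$$
\phi(z)B=\phi'(0)\,\Phi AB+\psi(z)B .
$$
It remains to approximate the second term.

**Step 1: expansion over precisions.** Put $b_*=\eta/(\beta R^2)$. Since $|\psi(t)|\le\beta t^2/2$, the neurons with $b_j<b_*$ contribute at most $\eta/2$ in norm to each row of $\psi(z)B$. Discard them from this term.

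Let $J=\lceil\log_2(R/\eta)\rceil$, so that $J+1\lesssim\lambda$. For $0\le k\le J$, encode each remaining column of $z$ at precision $\tau_k=2^{-k}/\beta$, and call the result $z^k$. Put $z^{-1}=0$ and $D^k=\psi(z^k)-\psi(z^{k-1})$.

Every $z_{ij}^k$ lies between $0$ and $z_{ij}$. For $k\ge1$ we also have $|z_{ij}^k-z_{ij}^{k-1}|\le4\tau_k$. Using $|\psi'|\le2\Lambda$ for $D^0$ and $|\psi'(t)|\le\beta|t|$ otherwise, we obtain
$$
|D_{ij}^k|\le2\Lambda\,2^{-k}|z_{ij}|,\qquad|\psi(z_{ij})-\psi(z_{ij}^J)|\le2^{1-J}|z_{ij}| .
$$
Hence $G^k=2^kD^k/(2\Lambda R)$ is a frame. Giving it zero columns at the discarded neurons, we have
$$
\Big\|\psi(z)B-2\Lambda R\sum_{k=0}^J2^{-k}G^kB\Big\|_{2\to\infty}\le3\eta .\tag{10}
$$

Column $j$ of $G^k$ is determined by at most two words, of total length at most $2\beta^24^ka_j^2$. It vanishes unless $j$ belongs to $\mathcal A_k=\{j:a_j\ge\tau_k,\ b_j\ge b_*\}$. By (9),
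$$
\sum_{j\in\mathcal A_k}b_j^2\le4^ks,\qquad|\mathcal A_k|\le4^Js/b_*^2\le\exp(6\lambda).\tag{11}
$$

**Step 2: sampling one level.** Fix $k$ with $\mathcal A_k\neq\emptyset$, write $G=G^k$, and put
$$
\kappa=\frac{2^k\eta}{2R(J+1)}\le1 .
$$
For $j\in\mathcal A_k$, let $p_j$ be the smallest power of two that is at least $\min\{1,\lambda b_j^2/\kappa^2\}$. Then $b_*^2\le p_j\le1$ and $p_j\le2\lambda b_j^2/\kappa^2$. Moreover,
$$
b_j^2/p_j\le\kappa^2/\lambda\qquad\text{whenever }p_j<1 .\tag{12}
$$

Form $G'$ from $G$ by setting to zero the entries with $p_j<1$ and $G_{ij}^2>p_j/\lambda$. By (12), each such entry satisfies $|G_{ij}|b_j\le\kappa G_{ij}^2$. Therefore
$$
\|GB-G'B\|_{2\to\infty}\le\kappa .
$$

Let $\xi_j\sim\mathrm{Bernoulli}(p_j)$ be independent, and put $\zeta_j=\xi_j/p_j-1$. Then $|\zeta_j|\le1/p_j$ and $\mathbb E\zeta_j^2\le1/p_j$, and $\zeta_j=0$ if $p_j=1$. Consider the $2m+1$ centered sums
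$$
\sum_j\zeta_j(G'_{ij})^2\quad(i\in[m]),\qquad\frac1\kappa\sum_j\zeta_jG'_{ij}B_j\quad(i\in[m]),\qquad\sum_j\zeta_jB_j^\top B_j .
$$
By (12) and the truncation, every summand has norm at most $1/\lambda$. The variance parameters are bounded, respectively, by
$$
\sum_{p_j<1}\frac{(G'_{ij})^4}{p_j},\qquad\sum_{p_j<1}\frac{(G'_{ij})^2b_j^2}{\kappa^2p_j},\qquad\Big\|\sum_{p_j<1}\frac{b_j^2}{p_j}B_j^\top B_j\Big\|_2 .
$$
Each is at most $1/\lambda$, because $G$ is a frame and $\|B\|_2\le1$.

The vectors $B_j$ with $j\in\mathcal A_k$ span a space of dimension at most $\exp(6\lambda)$. Apply Fact B.3 in this space with $t=10$. The probability that any of the sums has norm above $10$ is at most
$$
2(2m+1)\exp(6\lambda-11\lambda)<1/4 .
$$

Next, (9) and (11) give
$$
\mathbb E\sum_j\xi_j\,2\beta^24^ka_j^2\le\frac{16\lambda(J+1)^2R^2s}{\eta^2},\qquad\mathbb E\sum_j\xi_j\frac{b_j^2}{p_j}\le4^ks .\tag{13}
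$$
By Markov's inequality, each of these two sums exceeds four times its bound with probability at most $1/4$. Fix an outcome in which none of the three failure events occurs.

Let $\tilde G^k$ have columns $G'_{\cdot j}/\sqrt{p_j}$, and let $\tilde B^k$ have rows $B_j/\sqrt{p_j}$, for the sampled $j$ with $G'_{\cdot j}\ne0$. We have shown that
$$
\|\tilde G^k\|_{2\to\infty}\le4,\qquad\|\tilde B^k\|_2\le4,\qquad\|\tilde B^k\|_F^2\le4^{k+1}s,\qquad\|G^kB-\tilde G^k\tilde B^k\|_{2\to\infty}\le11\kappa .\tag{14}
$$
If $\mathcal A_k=\emptyset$, take both matrices to be empty.

**Step 3: combining the levels.** Set
$$
\Psi=\Big[\tfrac12\Phi,\ \Big(\frac{\tilde G^k}{8(k+1)}\Big)_{0\le k\le J}\Big].
$$
Let $E$ stack the blocks $2\phi'(0)AB$ and $16\Lambda R(k+1)2^{-k}\tilde B^k$ for $0\le k\le J$. The squared row norms of $\Psi$ are at most $1/4+\pi^2/24<1$.

By (10) and (14), the approximation error is at most $3\eta+11\Lambda\eta$. Summing the squared norms of the blocks of $E$ gives
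$$
\|E\|_2^2\lesssim\Lambda^2R^2\Big(1+\sum_k(k+1)^24^{-k}\Big)\lesssim\Lambda^2R^2,\qquad\|E\|_F^2\lesssim\Lambda^2R^2s(J+1)^3 .
$$

**Step 4: counting.** A column of $\tilde G^k$ is determined by $k$, by $p_j$, and by its words, at least one of which is nonempty. The index $j$ is not needed. Both $k$ and $p_j$ take $O(\lambda)$ values. By (13), summed over the levels, $\Psi$ is thus determined by a string of length $O(R^2s\lambda^4/\eta^2)$ over an alphabet of size $O(m+\lambda)$. This proves the cardinality bound. ∎

### C.3 Residual connections and normalization

**Lemma C.3.** *Fix frames $\Phi,\Psi$, a vector $r\in\mathbb R^m$, and $\theta\in\{0,1\}$. There is a set of pairs, of log-cardinality $\lesssim R^4s\log(2m)/\eta^2$, with the following property.*

*Suppose that $(\Phi,r)$ is an $(R,\eta)$-sketch of $Z$, that $\|Z\|_{2\to\infty}\le1$, and that for some $b\ge1$,*
$$
\|\Delta\|_{2\to\infty}\le b,\qquad\|\Delta-\Psi E\|_{2\to\infty}\le\eta,\qquad\|E\|_2\le R,\qquad\theta\|E\|_F^2+\|EE^\top\|_F^2\le s .
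$$
*Then the set contains a $(2\Lambda R,\eta')$-sketch of $\mathrm{LN}(\theta Z+\Delta)$, with $\eta'\lesssim\Lambda^2b^3\eta$. If $\theta=0$, $\Pi=I$, and $E=E_0W$, its witness has the form $U_0W$ with $\|U_0\|_2\le2\Lambda\|E_0\|_2$.*

*Proof.* Let $U$ be a witness for $Z$, and put
$$
Y=\theta Z+\Delta,\qquad F=\tfrac1{\sqrt2}[\Phi,\Psi],\qquad V=\sqrt2\begin{bmatrix}\theta U\\E\end{bmatrix},\qquad V_0=\sqrt2\begin{bmatrix}\theta U\\0\end{bmatrix}.
$$
Then $F$ is a frame, $\|V\|_2\le2R$, and $\|Y-FV\|_{2\to\infty}\le2\eta$. Consider
$$
Q=V\Pi V^\top-V_0V_0^\top=2\begin{bmatrix}0&\theta UE^\top\\\theta EU^\top&EE^\top\end{bmatrix}-V(I-\Pi)V^\top .
$$
Since $I-\Pi$ has rank at most one,
$$
\|Q\|_F\le4\theta R\|E\|_F+2\|EE^\top\|_F+4R^2\le10R^2\sqrt s .
$$

Encode the numbers
$$
q_i=\langle F_i^\top F_i,Q\rangle_F=\|F_iV\Pi\|^2-\theta\|\Phi_iU\|^2
$$
at precision $\eta$, obtaining $\bar q$. The word has length at most $100R^4s/\eta^2$, which gives the cardinality bound. Set $t_i=\max\{0,\theta r_i+\bar q_i\}$. The rows of $Y$ and $FV$ have norm $O(b)$, and those of $Z$ and $\Phi U$ have norm at most $2$. Hence
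$$
\big|t_i-\|Y_i\Pi\|^2\big|\lesssim b\eta .
$$

Define
$$
\Phi'_i=\nu(t_i)F_i/\Lambda,\qquad r'_i=t_i\,\nu(t_i)^2,\qquad U'=\Lambda V\Pi .
$$
The pair $(\Phi',r')$ is determined by the word. Since $\nu$ is bounded by $\Lambda$ and is $\Lambda$-Lipschitz, $\|\Phi'_iU'-\mathrm{LN}(Y_i)\|\lesssim\Lambda b^2\eta$. On an interval $[0,O(b^2)]$, the function $t\nu(t)^2$ has Lipschitz constant $O(\Lambda^2b^2)$. Thus $|r'_i-\|\mathrm{LN}(Y_i)\|^2|\lesssim\Lambda^2b^3\eta$. The last assertion follows from the formula for $U'$. ∎

## D Proofs of the main results

### D.1 Covering number bounds for multi-layer Transformers

**Proposition D.1.** *Let $S\ge1$ and $\epsilon\in(0,1]$. On every sample, the class $\mathcal F_S=\{f_{W,w}\in\mathcal F:\mathsf S(W)\le S\}$ has an $\ell_\infty^n$ cover of radius $\epsilon$ with*
$$
\log\mathcal N(\epsilon)\le\Lambda^{cL}\,\frac S{\epsilon^2}\,\log^5\frac{2\beta mS}\epsilon ,
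$$
*where $c$ is a universal constant.*

*Proof.* Let $Z^0$ be the stacked inputs, and let $Z^1,\dots,Z^{2L}$ be the states after the successive normalizations. All their rows have norm at most one. For a sufficiently large universal constant $c_0$, put
$$
C_0=\Lambda^{c_0},\qquad R_k=C_0^k,\qquad\eta_k=\epsilon\,C_0^{k-2L-1}.
$$
We construct sets $\mathcal C_k$ that contain an $(R_k,\eta_k)$-sketch of $Z^k$ for every network in $\mathcal F_S$. The set $\mathcal C_0$ has one element: the frame $Z^0$ with its exact squared row norms, whose witness is $I$.

Suppose that $(\Phi,r)\in\mathcal C_k$ sketches $Z^k$ with witness $U$. Let $\Delta$ be the output of the next attention or feedforward branch.

*Residual blocks.* For attention, apply Lemma C.1 with $s=S$. For a feedforward branch, replacing $Z^k$ by $\Phi U$ changes each row of $\Delta$ by at most $\Lambda^3\eta_k$. Apply Lemma C.2 with $A=UW^{\rm in}$, $B=W^{\rm out}/\Lambda$, radius $\Lambda R_k$, and $s=R_k^2S$, as Lemma B.1 permits. Then multiply the resulting $E$ by $\Lambda$. In both cases,
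$$
\|\Delta\|_{2\to\infty}\lesssim_\Lambda1,\qquad\|\Delta-\Psi E\|_{2\to\infty}\lesssim_\Lambda\eta_k,\qquad\|E\|_2\lesssim_\Lambda R_k,\qquad\|E\|_F^2\lesssim_\Lambda R_k^4S\lambda_*^3,\tag{15}
$$
where $\lambda_*=L\log C_0+\log(2\beta mS/\epsilon)$.

Since $\|EE^\top\|_F\le\|E\|_2\|E\|_F$, Lemma C.3 applies with $\theta=1$ and $s\lesssim_\Lambda R_k^6S\lambda_*^3$, after $R_k$ and $\eta_k$ are enlarged by fixed powers of $\Lambda$.

*Plain blocks.* For attention, apply Lemma C.1 with $H=1$, $W^Q=W^{QK}$, and $W^K=W^O=I$. Here $\mathsf P(W^Q,W^K)=\|W^{QK}\|_F^2\le S$. Since $E=E_0W^V$,
$$
\|EE^\top\|_F^2\le\|E_0\|_2^4\,\|W^V\|_{\mathrm s,4}^4\lesssim_\Lambda R_k^4S .
$$
Lemma C.3 with $\theta=0$ then gives a sketch whose witness is $U_0W^V$, with $\|U_0\|_2\lesssim_\Lambda R_k$.

At a feedforward step, the current witness therefore has the form $U_0W^V$ with $\|U_0\|_2\le R_k$. Apply Lemma C.2 with $A=U_0W^V$ and $B=W^M/\Lambda$, using
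$$
\beta^2\mathsf P(A,B)\le R_k^2\,\beta^2\mathsf P(W^V,W^M)\le R_k^2S .
$$
This gives (15) again, and we apply Lemma C.3 with $\theta=0$.

*Completing the induction.* In every case, the radius and the error grow by at most a universal power of $\Lambda$. A large enough $c_0$ therefore yields an $(R_{k+1},\eta_{k+1})$-sketch of $Z^{k+1}$, and all intermediate errors are at most $\eta_{k+1}\le1$. Let $\mathcal C_{k+1}$ be the union of the sets supplied by the lemmas, over all elements of $\mathcal C_k$ and all frames $\Psi$. Then
$$
\log|\mathcal C_{k+1}|-\log|\mathcal C_k|\lesssim_\Lambda R_k^{10}S\lambda_*^5/\eta_k^2 .
$$

Finally, given a sketch of $Z^{2L}$, encode $\Phi(Uw)$ at precision $\eta_{2L}$. The word has length at most $(\Lambda R_{2L}/\eta_{2L})^2$. At the CLS rows, it determines the outputs to within $(\Lambda+2)\eta_{2L}\le\epsilon$. Summing the $2L+1$ contributions and absorbing powers of $L$ and $\log C_0$ into $\Lambda^{cL}$ proves the claim. ∎

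### D.2 Proof of Theorem 3.1

For $1\le S\le2n$, insert Proposition D.1 into Fact B.4, using the cover of radius one when $\epsilon>1$. With probability at least $1-\delta'$,
$$
\sup_{f\in\mathcal F_S}\mathrm{GAP}(f)\lesssim C^L\log^{7/2}(\beta nT)\sqrt{S/n}+\sqrt{\log(2/\delta')/n}.
$$
Apply this with $S=2^j$ and $\delta'=2^{-j-1}\delta$ for every $j\ge0$ with $2^j\le2n$, and take a union bound.

If $\mathsf S(W)\le n$, choose $j$ with $\mathsf S(W)\le2^j<2\mathsf S(W)$. The additional confidence term is $O(\sqrt{(j+1)/n})=O(\sqrt{\mathsf S(W)/n})$. If $\mathsf S(W)>n$, the claim follows from $\mathrm{GAP}\le1$. ∎

### D.3 Proof of Theorem 3.2

On $\mathcal F(s)$ we have $\mathsf S(W)\le\mathsf S(s)$. Integrating the tail bound of Theorem 3.1 gives the upper bound.

For the lower bound, put $M=\lfloor(N-2)/4\rfloor\ge N/9$. Choose orthonormal row vectors $x_0$ and $a_j,b_j,c_j,d_j$ for $j\in[M]$, all orthogonal to $\mathbf 1$. Let $e_j$ be the standard basis of the inner space of a branch, and let $h(j)\le j$ be the head containing coordinate $j$. Set $w=x_0^\top$ and
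$$
x_j=(x_0+a_j+d_{h(j)})/\sqrt3\qquad(j\in[M]).
$$

Fix one of the $3L$ pairs, and set all weights outside its branch to zero. Every other sublayer then fixes unit rows orthogonal to $\mathbf 1$. We define the remaining weights for each $\omega\in\{0,1\}^M$. Each matrix vanishes on the orthogonal complement of the vectors on which it is specified.

In each construction, the CLS token of the input $X^j$ is $x_j$. The branch adds $u/\sqrt3$ times either $a_j$ or $d_{h(j)}$ to it, where $u\ge0$ depends only on $j$ and $\omega_j$. After normalization, the network output is
$$
\big(2+(1+u)^2\big)^{-1/2}.\tag{16}
$$

**Value and output.** Let every token of $X^j$ equal $x_j$, and set $W^Q=W^K=0$. Take
$$
a_jW^V=\omega_js_j^Ve_j,\qquad e_jW^O=s_j^Oa_j .
$$
The branch computes $x_jW^VW^O$, so $u=\omega_js_j^Vs_j^O$.

**Feedforward.** Use the same inputs, and put $t_0=|\phi'(0)|/(\beta\Lambda)\le1$. On $(0,t_0\Lambda]$, the value $\phi(t)$ has the sign of $\phi'(0)$ and satisfies $|\phi(t)|\ge|\phi'(0)|t/2$. Take
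$$
a_jW^{\rm in}=\omega_jt_0s_j^{\rm in}e_j,\qquad e_jW^{\rm out}=\operatorname{sign}(\phi'(0))\,s_j^{\rm out}a_j .
$$
Then $u=0$ when $\omega_j=0$, and $u\ge\frac12|\phi'(0)|\,t_0\,s_j^{\rm in}s_j^{\rm out}$ when $\omega_j=1$.

**Query and key.** Suppose that (5) holds in this layer. Let $\lfloor T/2\rfloor$ non-CLS tokens of $X^j$ equal $(b_j+c_{h(j)})/\sqrt2$, and let all the others equal $x_j$. Take
$$
a_jW^Q=\omega_js_j^Qe_j,\qquad b_jW^K=s_j^Ke_j .
$$
For each $h\le\min\{H,M\}$, choose a coordinate $i(h)$ of head $h$, and set
$$
c_hW^V=e_{i(h)}/\Lambda,\qquad e_{i(h)}W^O=d_h/\Lambda .
$$
Condition (5) permits this choice.

On $X^j$, only head $h(j)$ has nonzero values. Its CLS logit is $g=\omega_js_j^Qs_j^K/\sqrt6$ at tokens of the first kind, and zero at the others. With $\alpha=\lfloor T/2\rfloor/T\in[1/3,1/2]$, we obtain
$$
u=\frac{\sqrt{3/2}}{\Lambda^2}\cdot\frac{\alpha\exp(g)}{1-\alpha+\alpha\exp(g)} .
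$$
For $g\in[0,\Lambda^2]$, the derivative of $u$ in $g$ is bounded below by a positive constant depending only on $\Lambda$.

**Conclusion.** In all three cases the singular values obey the profile, and $0\le u\le\Lambda^3$. The derivative of (16) is bounded away from zero on this interval. Let $s'$ and $s''$ be the two sequences of the chosen pair. The two possible outputs at $X^j$ then differ by at least $2c's'_js''_j$, where $c'>0$ depends only on $\Lambda$, $\beta$, and $\phi'(0)$. Since the sequences are nonincreasing and $M\ge N/9$, Lemma B.5 gives
$$
\mathcal E_n(\mathcal F(s))\ge\frac{c'}{32\sqrt n}\Big(\sum_{j\le M}(s'_js''_j)^2\Big)^{1/2}\ge\frac{c'}{96\sqrt n}\Big(\sum_{j\le N}(s'_js''_j)^2\Big)^{1/2}.
$$

Also, take zero weights, a single input with all tokens equal to $x_0$, and $w=\pm x_0^\top$. Lemma B.5 then gives $\mathcal E_n(\mathcal F(s))\ge1/(32\sqrt n)$.

The quantity $\mathsf S(s)$ is a sum of $3L+1$ terms, so choosing the largest proves the lower bound. Condition (5) was used only for the query-key pair of the layer concerned, which proves the last assertion. ∎

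### D.4 Proof of Proposition 3.3

As before, the named directions are orthonormal and orthogonal to $\mathbf 1$, unspecified weights are zero, and $w=x_0^\top$. Each input consists of $T$ equal tokens.

**Part 1.** Let $M=4^{L-1}$, and use the tokens $a_1,\dots,a_M$. In the first layer, choose $W^V$ and $W^O$ so that
$$
a_jW^VW^O=(2\omega_j-1)\,x_0/\sqrt M .
$$
In every later layer, take $W^VW^O=x_0^\top x_0$. All these products have rank one and norm one, and the factors can be chosen likewise. Thus $\mathsf S(s)=1+L$.

Each later layer doubles the $x_0$ coordinate relative to the $a_j$ coordinate. The final state is $(a_j+(2\omega_j-1)x_0)/\sqrt2$. Lemma B.5 with $\gamma_j=1/\sqrt2$ gives the claim.

**Part 2.** Let $k$ be the power of two in $(\beta^2,2\beta^2]$. A Sylvester–Hadamard matrix supplies orthonormal vectors $v_1,\dots,v_{k-1}\in\{\pm k^{-1/2}\}^k$, each with equally many entries of either sign. For $g\in[r]$ and $i\in[k-1]$, use the token
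$$
(x_0+a_{g,i}+d_g)/\sqrt3 .
$$
This requires $1+rk\le N-1$ directions.

In one feedforward branch, take $r$ groups of $k$ neurons. Let $W^{\rm in}$ send $a_{g,i}$ to $\omega_{g,i}v_i$ in group $g$. Let $W^{\rm out}$ send each neuron of group $g$ to $d_g/\sqrt k$. Then $\|W^{\rm in}\|_2\le1$, and $W^{\rm out}$ has exactly $r$ nonzero singular values, all equal to one. The corresponding profile has $\mathsf S(s)=1+\beta^2r$.

Since $\phi(t)+\phi(-t)=t\operatorname{erf}(\beta t/\sqrt2)$, the output is given by (16) with
$$
u=\tfrac12\,\omega_{g,i}\operatorname{erf}\big(\beta/\sqrt{6k}\big).
$$
As $\beta/\sqrt{6k}\ge1/\sqrt{12}$, the two outputs differ by at least a universal positive constant. There are $r(k-1)\ge\beta^2r/2$ inputs, and Lemma B.5 completes the proof. ∎

**Remark D.1.** For ReLU, the last construction gives $u=\omega_{g,i}/2$ for every $k$. Taking $r=1$ and $k$ of order $N$ yields a gap of order at least $\sqrt{N/n}$, although the paired spectra sum to at most one. The smoothness assumption in Theorem 3.1 therefore cannot be dropped.
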